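# Uniform estimation of conditional tails when the slowly varying part is smoother than the tail-index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform estimation of a conditional tail-index $\gamma$ in the model of Goegebeur, Guillou and Stupfler. In that model, $\gamma$ and the Karamata remainder $\alpha(y|\cdot)$ are Hölder functions of a $d$-dimensional covariate, with separate exponents $\eta_\gamma$ and $\eta_\alpha$. We assume that $\alpha(y|x)=O(y^{-\beta})$ and that the design is regular. For $\eta_\alpha\ge\eta_\gamma$, we show that the minimax uniform rate is $(\log n/n)^{1/q(x)}$, where
$$q(x)=2+\max\left\{\frac d{\eta_\gamma},\ \frac d{\eta_\alpha}+\frac1{\beta\gamma(x)}\right\}.$$
It is attained almost surely by an estimator that needs only an upper bound on the exponents. If $\eta_\alpha>\eta_\gamma$, this improves the known rate by a power of $n$. For exponents at most 1, known class parameters and a regular hazard rate, we also find the exact minimax constant. It combines a bulk error and a tail error arising at two different spatial scales. Where the first term in the maximum is strictly larger, not knowing the slowly varying function costs nothing, even in the constant, whereas every estimator based only on exceedances of a diverging threshold misses the optimal rate.

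**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62C20.

**Keywords:** Tail-index, exact minimax constant, strong uniform consistency, peaks over threshold, adaptive estimation.

## 1 Introduction

A heavy-tailed survival function has the form $\bar F(y)=y^{-1/\gamma}L(y)$, with $L$ slowly varying. Since $L$ is unknown, the tail-index $\gamma$ is usually estimated from the observations above a high threshold, as in Hill [16]. For a single distribution, discarding the other observations costs nothing in terms of the minimax rate; see Hall and Welsh [15] and Drees [6].

The same principle is applied locally when a covariate is present. Examples are Daouia *et al.* [3], Gardes and Stupfler [10] and Goegebeur *et al.* [11]. When the covariate is time, see de Haan and Zhou [13] and Li and Peng [20], who construct uniform confidence bands. The work closest to ours is Goegebeur, Guillou and Stupfler [12]. They write $L(\cdot|x)$ in Karamata form, with remainder $\alpha(\cdot|x)$, give each ingredient of the model its own Hölder exponent, and bound the almost sure uniform error of a kernel Hill estimator. If $\alpha(y|x)$ is of order $y^{-\beta}$, their bound is at best of order
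$$\left(\frac{\log n}{n}\right)^{1/(2+d/\eta+b(x))},\qquad b(x)=\frac1{\beta\gamma(x)},\qquad \eta\le\eta_\gamma\wedge\eta_\alpha. \tag{1}$$
The cost $d/\eta$ of smoothing and the cost $b(x)$ of extrapolation are thus added together.

We ask what the smallest possible uniform error in this model is. The answer depends on keeping the two exponents apart. When $\eta_\alpha\ge\eta_\gamma$, the sum $d/\eta+b$ in (1) can be replaced by $\max(d/\eta_\gamma,\ d/\eta_\alpha+b)$, and by nothing smaller. The reason is that the conditional hazard rate of $\log Y$ equals $1/\gamma(x)-\alpha(e^t|x)$. At moderate levels $t$, where data are plentiful, it determines $1/\gamma$ up to a function that is as smooth as $\alpha$. The extremes are needed only for this smoother function, so they can be pooled over much wider windows.

For exponents at most 1, and under an additional regularity condition on the hazard rate, we determine the minimax error up to a factor $1+o(1)$ (Theorems 1 and 2). For arbitrary exponents $\eta_\alpha\ge\eta_\gamma$ we attain the optimal rate adaptively (Theorem 3). Finally, we show that the non-extreme observations are indispensable when $d/\eta_\gamma>d/\eta_\alpha+b$ (Theorem 4).

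Several ideas are borrowed. Exact sup-norm constants in regression go back to Korostelev [18] and Donoho [5]. Bertin [1] treated anisotropic classes, and Gaïffas [9] used spatially varying normalisations. Our tail weights are an analogue of Bertin's kernel and of the tail kernels of Csörgő *et al.* [2]. Correcting abundant biased data by a smooth discrepancy is familiar from computer experiments and transfer learning (Kennedy and O'Hagan [17], Du *et al.* [7]). The two errors combine as in Derrida's generalised random energy model [4], and the adaptive estimator ends with the selection rule of Lepski [19]. We know of no earlier result giving the exact two-scale error below.

Section 2 states the results and Section 3 proves them. Four lemmas are collected in the Appendix.

## 2 Main results

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with law $P$. Let $S=[0,1]^d$, and let $\Omega\subset(0,1)^d$ be a closed cube with nonempty interior. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, whose unit ball has volume $\mathcal V$. The model of [12] is:

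**(SP)** $X$ has a density $f$ on $S$ and, for $x\in S$ and $y\ge1$,
$$\bar F(y|x)=y^{-1/\gamma(x)}L(y|x),\qquad L(y|x)=c_L(x)\exp\left(\int_1^y\frac{\alpha(v|x)}v\,dv\right).$$

Put $T=\log(Y\vee1)$, $\theta=1/\gamma$ and, for $t\ge0$,
$$\lambda(t|x)=\theta(x)-\alpha(e^t|x),\qquad G(t,x)=f(x)\bar F(e^t|x)=f(x)c_L(x)\,e^{-\int_0^t\lambda(s|x)ds}.$$
Fix $\eta_\gamma,\eta_\alpha,\eta_0\in(0,1]$, positive numbers $M_\gamma,M_\alpha,A,\beta$, and $\kappa>1$. Let $\mathcal P$ be the set of laws satisfying (SP) and the following conditions.

**(A₁)** $|\theta(x)-\theta(x')|\le M_\gamma\|x-x'\|^{\eta_\gamma}$ and $\sup_{y\ge1}|\alpha(y|x)-\alpha(y|x')|\le M_\alpha\|x-x'\|^{\eta_\alpha}$.

**(A₂)** $|\alpha(y|x)|\le Ay^{-\beta}$.

**(A₃)** $\theta$ and $fc_L$ take values in $[1/\kappa,\kappa]$, and $fc_L$ is $\eta_0$-Hölder with constant $\kappa$.

**(A₄)** $\lambda$ takes values in $[1/\kappa,\kappa]$, and each $\lambda(\cdot|x)$ is $\eta_0$-Hölder with constant $\kappa$.

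Condition (A₁) is that of [12], with the constant attached to $1/\gamma$ for convenience. Condition (A₂) is a standard second-order bound (compare Hall [14]). Condition (A₄) is used only for exact constants.

The information carried by the bulk and by the tail is measured by
$$I(x)=\int_0^\infty\frac{G(t,x)}{\lambda(t|x)}\,dt\qquad\text{and}\qquad g(x)=\lim_{t\to\infty}e^{\theta(x)t}G(t,x).$$
Both are bounded away from $0$ and $\infty$ on $\mathcal P$.

Let $(\eta_1,M_1)=(\eta_\gamma,M_\gamma)$ and $\eta_2=\eta_\gamma\vee\eta_\alpha$. Let $M_2$ be the constant in (A₁) that goes with the larger exponent, with $M_2=M_\gamma\wedge M_\alpha$ in case of a tie. Omitting the argument $x$, set
$$a_i=\frac d{\eta_i},\qquad b=\frac\theta\beta,\qquad q_1=2+a_1,\qquad q_2=2+a_2+b,\qquad H_i=\frac{a_i}{q_i}\log n .$$
Note that $H_1-H_2$ is positive and of order $\log n$. For $\ell\ge0$ define
$$e_1(\ell)=\left[\frac{(a_1+1)(a_1+2)M_1^{a_1}}{\mathcal V I}\,\frac\ell n\right]^{1/q_1},\qquad e_2(\ell)=\left[\frac{\theta^2\,\Gamma(q_2+1)M_2^{a_2}A^b}{\mathcal V g\,\Gamma(a_2+1)\Gamma(b+1)}\,\frac\ell n\right]^{1/q_2}.$$
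We shall show that the exact minimax error is
$$r_n(x)=\gamma^2(x)\,\psi_n(x),\qquad \psi_n(x)=\max_{0\le\ell\le H_2}\{e_1(H_1-\ell)+e_2(\ell)\}. \tag{2}$$

To construct the estimator, split the sample into two parts $\mathcal D_0,\mathcal D_1$ of size $\lfloor n/\log n\rfloor$ and the remainder $\mathcal D_2$. Partition $\Omega$ into congruent cubes with side of order $e^{-\sqrt{\log n}}$. Let $\eta_*=\eta_\gamma\wedge\eta_\alpha\wedge\eta_0$, and let $[z]$ be a point of the lattice $n^{-1/\eta_*}\mathbb Z^d$ nearest to $z$. On each cube $Q$ we proceed in three stages.

*Tuning.* Let $\tilde G(t)$ be the proportion of $\mathcal D_0$ with $X_i\in Q$ and $T_i>t$, divided by the volume of $Q$. Put $t_*=(\log n)/(8\kappa)$ and $\delta=1/\log n$. With $j$ ranging over $0\le j<\log n\,\log\log n$, set
$$\tilde\theta=\frac1{t_*}\log\frac{\tilde G(t_*)}{\tilde G(2t_*)},\qquad \tilde g=\frac{\tilde G(t_*)^2}{\tilde G(2t_*)},$$
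$$\Delta_j=\frac1{\tilde G((j+1)\delta)}-\frac1{\tilde G(j\delta)},\qquad \tilde I=\sum_j\frac{\delta^2}{\Delta_j},\qquad v_j=\frac{\delta}{\tilde I\Delta_j}.$$
Substitute $(\tilde\theta,\tilde g,\tilde I)$ for $(\theta,g,I)$ in (2), and let $\ell_2$ be the maximiser over $[1,H_2]$. Put
$$\ell_1=H_1-\ell_2,\qquad m_i=e_i(\ell_i),\qquad h_i=(m_i/M_i)^{1/\eta_i},\qquad t_0=\beta^{-1}\log(A/m_2), \tag{3}$$
$$\varphi(z)=(m_1-M_1\|z\|^{\eta_1})_+,\qquad w(z,t)=(m_2-M_2\|z\|^{\eta_2}-Ae^{-\beta t})_+. \tag{4}$$
The function $w$ vanishes unless $\|z\|<h_2$ and $t>t_0$.

*Bulk.* Let $K$ be the density proportional to $(1-\|z\|^{\eta_1})_+$, and $K_h=h^{-d}K(\cdot/h)$. For a subsample $\mathcal D$, put
$$\hat G_j(x)=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}K_h(X_i-x)\mathbb 1_{\{T_i>j\delta\}},\qquad \hat\mu_{\mathcal D,h}(x)=\sum_jv_j\log\frac{\hat G_j(x)}{\hat G_{j+1}(x)}.$$
Let $\hat\mu=\hat\mu_{\mathcal D_2,h_1}$ and $\nu(z)=\hat\mu_{\mathcal D_1,h_1/\log n}([z])$. If $(\eta_2,M_2)=(\eta_\gamma,M_\gamma)$, this stage is skipped and $\hat\mu=\nu=0$.

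*Tail.* With $W_i(x)=\int_0^{T_i}w(X_i-x,t)\,dt$, put
$$\hat\theta(x)=\hat\mu(x)+\frac{\sum_{i\in\mathcal D_2}\{w(X_i-x,T_i)-W_i(x)\nu(X_i)\}}{\sum_{i\in\mathcal D_2}W_i(x)}. \tag{5}$$

At $x\in Q$ we estimate $\gamma(x)$ by $1/\hat\theta([x])$, or by $1$ if some quantity above is undefined. Finally, $\hat\gamma_n$ denotes this estimator computed from the first $n'$ observations, where $n'$ is the largest integer of the form $\lfloor e^{\sqrt k}\rfloor$ not exceeding $n$.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that, for $n$ large enough,*
$$\sup_{P\in\mathcal P}\mathbb P\left(\sup_{x\in\Omega}\frac{|\hat\gamma_n(x)-\gamma(x)|}{r_n(x)}>1+\varepsilon\right)\le n^{-c}.$$
*Moreover, for every $P\in\mathcal P$,*
$$\limsup_{n\to\infty}\ \sup_{x\in\Omega}\frac{|\hat\gamma_n(x)-\gamma(x)|}{r_n(x)}\le1\quad\text{almost surely.}$$

The matching lower bound is local. Call $\lambda_0(t)=\theta_0-\alpha_0(e^t)$ a *base hazard* if $\alpha_0$ vanishes for large arguments and if (A₂) and (A₄) hold with constants strictly smaller than $A$ and $\kappa$. Let $\mathcal P_n(\lambda_0)$ be the set of $P\in\mathcal P$ with $f=c_L=1$ and $\sup|\lambda-\lambda_0|\le(\log n)^{-2}$.

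**Theorem 2.** *For every base hazard $\lambda_0$ and every $\varepsilon>0$,*
$$\inf_{\check\gamma_n}\ \sup_{P\in\mathcal P_n(\lambda_0)}\mathbb P\left(\sup_{x\in\Omega}\frac{|\check\gamma_n(x)-\gamma(x)|}{r_n(x)}\ge1-\varepsilon\right)\to1,$$
*where the infimum is over all estimators. If $d/\eta_\gamma>d/\eta_\alpha+\theta_0/\beta$, this remains true when the supremum is restricted to laws with $\alpha=\alpha_0$, that is, when $L$ is known.*

Formula (2) has three regimes.

- Where $q_1>q_2(x)$, we have $\psi_n\sim e_1(H_1)$. This is Korostelev's constant for a regression with Fisher information $I(x)$, and it does not involve $A$, $\beta$ or $M_\alpha$.
- Where $q_1<q_2(x)$, we have $\psi_n\sim e_2(H_2)$, which is governed by the *larger* of the two exponents. This is the only regime when $\eta_\alpha\le\eta_\gamma$.
- Where $q_1-q_2(x)=O(1/\log n)$, both terms matter. There are about $e^{H_1}$ bulk windows but only $e^{H_2}$ tail windows, and the worst point divides the entropy $H_1$ between the two errors. This regime occurs whenever $\gamma$ crosses the critical level in $\Omega$.

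We now allow higher smoothness and unknown parameters. For $0<\eta_\gamma\le\eta_\alpha<\infty$, let $\mathcal Q$ be the set of laws satisfying (SP), (A₂) and (A₃) for which $\theta$ and all the functions $\alpha(y|\cdot)$ have Hölder norm at most $\kappa$, of orders $\eta_\gamma$ and $\eta_\alpha$ respectively. The norm of order $\eta$ is the maximum of the sup norms of the derivatives up to order $\lceil\eta\rceil-1$ and of the $(\eta-\lceil\eta\rceil+1)$-Hölder constants of the highest ones. Put
$$\bar r_n(x)=\left(\frac{\log n}n\right)^{1/(2+\max\{d/\eta_\gamma,\ d/\eta_\alpha+b(x)\})}.$$

**Theorem 3.** *Let $p\ge0$ be an integer. There is an estimator $\bar\gamma_n$, depending only on $p$ and $d$, such that for every class $\mathcal Q$ with $\eta_\gamma\le\eta_\alpha\le p+1$ there is $C<\infty$ with*
$$\sup_{P\in\mathcal Q}\mathbb P\left(\sup_{x\in S}\frac{|\bar\gamma_n(x)-\gamma(x)|}{\bar r_n(x)}>C\right)=O(n^{-2}).$$
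*In particular, the weighted error is $O(1)$ almost surely.*

*Conversely, for each $\theta_0\in(1/\kappa,\kappa)$ there is $c>0$ such that, for $n$ large enough, every estimator satisfies $\mathbb P(\sup_\Omega|\check\gamma_n-\gamma|/\bar r_n\ge c)\ge1/2$ under some $P\in\mathcal Q$ with $\sup|\theta-\theta_0|\le1/\log n$.*

For example, if $d=2$, $\eta_\gamma=1$, $\eta_\alpha=2$ and $b=1$, the exponent $1/5$ in (1) becomes $1/4$. If $L(y|x)$ is a function of $x$ times a function of $y$, then $\alpha$ does not depend on $x$ and every value of $\eta_\alpha$ is allowed.

The last result concerns estimators that see the responses only above a threshold. These include the estimator of [12], with $u_n$ the infimum of its local thresholds.

**Theorem 4.** *Let $\theta_0\in(1/\kappa,\kappa)$ and $u_n\ge1$, and assume that $k_n:=nu_n^{-\theta_0}(1+\log u_n)^2\to\infty$. There is $c>0$ such that, for $n$ large enough, every estimator based on the pairs $(X_i,Y_i\vee u_n)$ satisfies*
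$$\mathbb P\left(\sup_\Omega|\check\gamma_n-\gamma|\ge c\left(\frac{\log k_n}{k_n}\right)^{1/(2+d/\eta_\gamma)}\right)\ge\frac12$$
*under some $P\in\mathcal P$ with $L\equiv1$ and $\sup|\theta-\theta_0|=o(1)$. The same holds for $\mathcal Q$.*

If $u_n\to\infty$, then $k_n=o(n)$. We may also assume $k_n\to\infty$, because lowering $u_n$ only adds information. So when $d/\eta_\gamma>d/\eta_\alpha+\theta_0/\beta$, every diverging threshold loses the optimal rate, however slowly it diverges.

## 3 Proofs of the main results

The positive constants $c,C$ may change from line to line, and $\mathfrak L$ denotes an unspecified power of $\log n$. Asymptotic relations are uniform in $P$, $Q$ and $x$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Theorem 1 rests on the following bound.

**Proposition 1.** *Let $\varepsilon\in(0,1)$. There is $c>0$ such that, for $n$ large enough, every $P\in\mathcal P$ and every cube $Q$, with probability at least $1-n^{-c}$,*
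$$|\hat\theta([x])-\theta(x)|\le(1+2\varepsilon)\psi_n(x)\quad\text{for all }x\in Q.$$

**Proof of Proposition 1.** Since $\theta([x])-\theta(x)=O(1/n)$, it suffices to bound the error at lattice points. There are polynomially many of them, so union bounds over the lattice preserve overwhelming probability.

*Step 1: tuning.* Let $Q^+$ be the cube concentric with $Q$ and twice as wide. For $t\le2t_*$, the function $\log G(t,\cdot)$ oscillates by at most $e^{-c\sqrt{\log n}}$ on $Q^+$, and $G(t,\cdot)\ge n^{-1/4}/\kappa$. By Lemma 2, on an overwhelming event,
$$\tilde G(t)/G(t,z)=1+O(e^{-c\sqrt{\log n}})$$
for all $z\in Q^+$ and all the values of $t$ used in the tuning. We have $G(t,z)=g(z)e^{-\theta(z)t}(1+O(e^{-\beta t}))$. Together with (A₄), this gives
$$\tilde\theta-\theta(z)=o(1/\log n),\qquad\tilde g\sim g(z),\qquad \Delta_j\sim\frac1{G((j+1)\delta,z)}-\frac1{G(j\delta,z)}\sim\frac{\delta\lambda(j\delta|z)}{G(j\delta,z)}. \tag{6}$$
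Thus $\tilde I$ is equivalent to a Riemann sum for $I(z)$, and $\tilde I\sim I(z)$. It follows that
$$m_1+m_2\le(1+o(1))\psi_n(z)\qquad(z\in Q^+). \tag{7}$$

We now condition on such a $\mathcal D_0$. In the rest of this proof, $q_2$, $H_2$ and $e_i$ denote the estimated versions. Define $\sigma_i$ by
$$\sigma_i\sqrt{2\ell_i}=2m_i/q_i. \tag{8}$$
From (3), we have $t_0\asymp\log n$ and
$$\sigma_i\le m_i\le n^{-c},\qquad h_i^{-d}=e^{H_i}n^{o(1)},\qquad \sigma_1^{-2}\asymp nh_1^d,\qquad \sigma_2^{-2}\asymp nh_2^de^{-\tilde\theta t_0}. \tag{9}$$
In particular $h_1\le n^{-c}h_2$, and all the windows used below lie in $Q^+$.

*Step 2: the bulk.* If the bulk stage is skipped, set $\mu=\xi_1=0$ and go to Step 3. Otherwise $\eta_\alpha\ge\eta_\gamma$, and we set
$$\mu(z)=\sum_jv_j\int_{j\delta}^{(j+1)\delta}\lambda(t|z)\,dt.$$
Since $v_j>0$ and $\sum_jv_j\delta=1$, the function $\theta-\mu$ is then an average of the functions $\alpha(y|\cdot)$. Hence, in both cases,
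$$|(\theta-\mu)(z)-(\theta-\mu)(x)|\le M_2\|z-x\|^{\eta_2}. \tag{10}$$

Let $(\mathcal D,h)$ be either of the two choices made in the bulk stage, and put $\bar G_j=\mathbb E\hat G_j$. We have $\bar G_j\ge1/\mathfrak L$. Lemma 2 gives $|\hat G_j/\bar G_j-1|\le m_1\mathfrak L$ on an overwhelming event. Expanding the logarithms,
$$\hat\mu_{\mathcal D,h}(x)=\sum_jv_j\log\frac{\bar G_j(x)}{\bar G_{j+1}(x)}+\xi_{\mathcal D,h}(x)+O(m_1^2\mathfrak L),$$
where $\xi_{\mathcal D,h}$ is centred and given by
$$\xi_{\mathcal D,h}(x)=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}K_h(X_i-x)\Psi_x(T_i),\qquad \Psi_x(t)=\sum_jv_j\left(\frac{\mathbb 1_{\{t>j\delta\}}}{\bar G_j(x)}-\frac{\mathbb 1_{\{t>(j+1)\delta\}}}{\bar G_{j+1}(x)}\right).$$

Let $K^*_x$ be the density proportional to $K_h(\cdot-x)fc_L$. It equals $(1+o(1))K_h(\cdot-x)$. On its support, $\int_0^{j\delta}\lambda(t|\cdot)\,dt$ oscillates by at most $m_1\mathfrak L$. The deterministic sum above therefore equals $\int K_x^*\mu+O(m_1^2\mathfrak L)$, and
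$$\left|\int K^*_x\mu-\mu(x)\right|\le(1+o(1))M_1\int K_h(z)\|z\|^{\eta_1}dz+M_\alpha h^{\eta_\alpha}.$$
For $h=h_1$, Lemma 1 gives
$$M_1\int K_h(z)\|z\|^{\eta_1}dz=m_1-\frac{\int\varphi^2}{\int\varphi}=\left(1-\frac2{q_1}\right)m_1.$$
The term $M_\alpha h_1^{\eta_\alpha}$ is $o(m_1)$ if $\eta_\alpha>\eta_\gamma$, and is $O(m_1)=o(m_2)$ if $\eta_\alpha=\eta_\gamma$. For $h=h_1/\log n$, the whole bias is $o(m_1)$. Writing $\xi_1=\xi_{\mathcal D_2,h_1}$ and $\xi_0=\xi_{\mathcal D_1,h_1/\log n}$, we obtain
$$|\hat\mu(x)-\mu(x)|\le(1-2/q_1)m_1+|\xi_1(x)|+o(m_1+m_2), \tag{11}$$
$$\nu(z)-\mu(z)=\xi_0([z])+o(m_1)=O(m_1\mathfrak L). \tag{12}$$

To compute the variance of $\xi_1$, let $\|z-x\|\le2h_1$. Replacing each $\bar G_j(x)$ by $G(j\delta,z)$ changes $\Psi_x$ by $O(n^{-c})$. After this replacement, the brackets in $\Psi_x$ are orthogonal for the measure $f(z)\mathbb P(T\in\cdot\,|X=z)$, with squared norms $1/G((j+1)\delta,z)-1/G(j\delta,z)$. By (6),
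$$f(z)\,\mathbb E(\Psi_x^2(T)\,|\,X=z)\sim\sum_jv_j^2\Delta_j=1/\tilde I. \tag{13}$$
Lemma 1 and (8) now give $\operatorname{Var}\xi_1(x)\sim\int K_{h_1}^2/(n\tilde I)=\sigma_1^2$.

*Step 3: the tail.* Write $w_x(z,t)=w(z-x,t)$, and set $D_x=\mathbb EW_i(x)=\iint w_xG$ and $\pi_x=w_xG/D_x$. For $t\ge t_0$ and $z\in Q^+$, we have $\lambda(t|z)=\tilde\theta+o(1)$ and $G(t_0,z)\sim\tilde ge^{-\tilde\theta t_0}$. Hence
$$\int_{t_0}^\infty|G(t,z)-\tilde ge^{-\tilde\theta t}|\,dt=o(e^{-\tilde\theta t_0}),$$
and so
$$\iint w_x^kG\sim\tilde g\iint w^ke^{-\tilde\theta t}\,dt\,dz\asymp m_2^kh_2^de^{-\tilde\theta t_0}\qquad(k=1,2). \tag{14}$$
Define
$$U_i(x)=w_x(X_i,T_i)-\int_0^{T_i}w_x(X_i,t)\lambda(t|X_i)\,dt,\qquad \xi_2(x)=\frac1{|\mathcal D_2|D_x}\sum_{i\in\mathcal D_2}U_i(x).$$
The variable $U_i$ is an integral with respect to a compensated counting process. It is therefore centred, with second moment $\iint w_x^2\lambda G$. By (14), Lemma 1 and (8), $\operatorname{Var}\xi_2(x)\sim\sigma_2^2$.

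Moreover, $U_i$ vanishes on $\{T_i\le t_0\}$ and is centred given $X_i$ and $T_i>t_0$, while $\Psi_x$ is constant on $(t_0,\infty)$. Thus $\xi_1(x)$ and $\xi_2(x)$ are uncorrelated.

Put
$$R_x(z,t)=(\theta-\mu)(z)-(\theta-\mu)(x)-\alpha(e^t|z)-(\nu-\mu)(z).$$
Then (5) yields the identity
$$\hat\theta(x)-\theta(x)=\hat\mu(x)-\mu(x)+\frac{\sum_iU_i(x)+\sum_i\int_0^{T_i}(w_xR_x)(X_i,t)\,dt}{\sum_iW_i(x)}. \tag{15}$$
By (10) and (12), $|R_x|\le n^{-c}$ on the support of $w_x$. Apply Lemma 2 conditionally on $\mathcal D_1$. On an overwhelming event,
$$\frac{\sum_iW_i(x)}{|\mathcal D_2|D_x}=1+o(1),\qquad\frac{\sum_i\int_0^{T_i}(w_xR_x)(X_i,t)\,dt}{|\mathcal D_2|D_x}=\iint\pi_xR_x+O(n^{-c}\sigma_2\log n).$$

On the support of $w_x$, (10) and (A₂) bound the first three terms of $R_x$ together by $m_2-w_x$. Their contribution to $\iint\pi_xR_x$ is thus at most
$$m_2-\iint w_x^2G\Big/D_x=(1-2/q_2+o(1))\,m_2$$
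in absolute value.

By (12), the last term of $R_x$ contributes $-\iint\pi_x(z,t)\xi_0([z])\,dt\,dz+o(m_1)$. The $z$-marginal of $\pi_x$ is at most $Ch_2^{-d}$. This integral is therefore an average, over $\mathcal D_1$, of independent centred variables bounded by $\mathfrak Lh_2^{-d}\mathbb 1_{\{\|X_i-x\|\le2h_2\}}$. By Lemma 2 and (9), it is $O(\mathfrak L(nh_2^d)^{-1/2})=o(m_2)$ on an overwhelming event.

Combining these estimates with (11) and (15),
$$|\hat\theta(x)-\theta(x)|\le(1+o(1))\sum_{i=1}^2\left\{\left(1-\frac2{q_i}\right)m_i+|\xi_i(x)|\right\}. \tag{16}$$

*Step 4: the two noise terms together.* Let $\|x-x'\|\le h_i/\log n$. The Hölder continuity of $\varphi$ and $w$ shows that $\xi_i(x)-\xi_i(x')$ has standard deviation at most $C\sigma_i(\log n)^{-\eta_i}$. For $i=1$ this also uses (13) and $\Psi_x-\Psi_{x'}=O(n^{-c})$. By Lemma 2 with $u=(\log n)^{1+\eta_*}$, the increment is $o(\sigma_i\sqrt{\log n})$ on an overwhelming event.

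We may therefore control $\xi_2$ on a net of mesh $h_2/\log n$, and the pair $(\xi_1,\xi_2)$ on a net of mesh $h_1/\log n$. By (9), these nets have at most $e^{H_2}n^{o(1)}$ and $e^{H_1}n^{o(1)}$ points.

On the first net, apply Lemma 2 to $\xi_2/\sigma_2$ with $u=(1+\varepsilon)H_2$. On the second, apply it with $u=(1+\varepsilon)H_1$ to the projections of $(\xi_1/\sigma_1,\xi_2/\sigma_2)$ on a sufficiently dense finite set of unit vectors. All these variables have variance at most $1+o(1)$. With probability at least $1-n^{-c}$ we obtain, at all the lattice points considered,
$$\frac{\xi_2^2}{\sigma_2^2}\le2(1+\varepsilon)^2H_2,\qquad\frac{\xi_1^2}{\sigma_1^2}+\frac{\xi_2^2}{\sigma_2^2}\le2(1+\varepsilon)^2H_1.$$
Take $\ell=\xi_2^2/\{2(1+\varepsilon)^2\sigma_2^2\}\in[0,H_2]$. Then the right-hand side of (16) is at most $(1+\varepsilon+o(1))\Phi(\ell)$, where
$$\Phi(\ell)=\sum_{i=1}^2\left(1-\frac2{q_i}\right)m_i+\sigma_1\sqrt{2(H_1-\ell)}+\sigma_2\sqrt{2\ell}.$$

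*Step 5: the saddle point.* By (8), the concave function $\Phi$ has the same value and the same derivative at $\ell_2$ as $\ell\mapsto e_1(H_1-\ell)+e_2(\ell)$. Since $\ell_2$ maximises the latter function on $[1,H_2]$, it also maximises $\Phi$ there. For $\ell\in[0,1]$ we have $\Phi(\ell)\le\Phi(1)+o(m_1)$. Hence
$$\max_{[0,H_2]}\Phi\le(1+o(1))(m_1+m_2),$$
and (7) concludes the proof. ■

**Proof of Theorem 1.** There are $n^{o(1)}$ cubes, so Proposition 1 holds on all of them at once, with a smaller $c$. On that event,
$$|1/\hat\theta([x])-\gamma(x)|=(1+o(1))\gamma^2(x)\,|\hat\theta([x])-\theta(x)|.$$
Since $n'/n\to1$, we have $r_{n'}/r_n\to1$ uniformly, and the first assertion follows. The bounds $n^{-c}$ are summable along the sequence $\lfloor e^{\sqrt k}\rfloor$, so the Borel–Cantelli lemma gives the second. ■

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1/2)$, and evaluate (2) at the law with $f=c_L=1$ and hazard $\lambda_0$. Since $e_1(H_1-\varepsilon H_2)\ge(1-\varepsilon)e_1(H_1)$, there is $\ell_2\in[\varepsilon H_2,H_2]$ such that, in the notation of (3) and (4),
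$$m_1+m_2\ge(1-\varepsilon)\psi_n.$$

*Step 1: a prior with two scales.* Choose *large balls* $B(z_k,h_2)\subset\Omega$ with centres at least $(2+2^{1/\eta_2})h_2$ apart. Inside each, choose *small balls* $B(x_j,h_1)$ with centres within $h_2/\log n$ of $z_k$ and at least $(2+2^{1/\eta_1})h_1$ apart. We can take $e^{H_2}n^{o(1)}$ large balls, each containing $e^{H_1-H_2}n^{o(1)}$ small ones.

Let $\vartheta=1-\varepsilon$ if $\eta_\alpha>\eta_\gamma$, and $\vartheta=\varepsilon$ otherwise. For independent uniform signs $\zeta_j,\zeta'_k$, put $f=c_L=1$ and
$$\lambda(t|x)=\lambda_0(t)+\vartheta\sum_j\zeta_j\varphi(x-x_j)+(1-\varepsilon)\sum_k\zeta_k'w(x-z_k,t).$$
With $\chi(z)=(m_2-M_2\|z\|^{\eta_2})_+$, this corresponds to
$$\theta(x)=\theta_0+\vartheta\sum_j\zeta_j\varphi(x-x_j)+(1-\varepsilon)\sum_k\zeta'_k\chi(x-z_k),$$
$$\alpha(y|x)=\alpha_0(y)+(1-\varepsilon)\sum_k\zeta'_k\min\{\chi(x-z_k),Ay^{-\beta}\}.$$

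By the spacing of the centres, the sum over $j$ is $\eta_1$-Hölder with constant $M_1$, and both sums over $k$ are $\eta_2$-Hölder with constant $M_2$. The latter sums are bounded by $m_2$, so their Hölder constants of any smaller order tend to $0$. This proves (A₁) for large $n$ in each of the cases $\eta_\alpha>\eta_\gamma$, $\eta_\alpha=\eta_\gamma$ and $\eta_\alpha<\eta_\gamma$. The other conditions follow from the definition of a base hazard.

All these laws thus belong to $\mathcal P_n(\lambda_0)$, and for all of them $r_n(x)\sim\psi_n/\theta_0^2$. If $x_j$ lies in the $k$th large ball, the values of $\gamma(x_j)$ for $(\zeta_j,\zeta_k')=(+,+)$ and $(-,-)$ differ by at least
$$2\{(1-\varepsilon)^2-o(1)\}\psi_n/\theta_0^2. \tag{17}$$
Here we use that $m_1=o(m_2)$ when $\vartheta=\varepsilon$.

*Step 2: typical counts.* Call observation $i$ a *survivor* if $T_i>t_0$. Given $X_i$, this has probability $(1+o(1))ge^{-\theta_0t_0}$. By Bernstein's inequality and Lemma 1, with probability tending to 1 uniformly in the signs, the following hold for all $j$ and $k$:

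(a) $I\sum_i\varphi^2(X_i-x_j)\sim2\ell_1$;

(b) $\sum_{\text{survivors}}\int_{t_0}^\infty w^2(X_i-z_k,t)e^{-\theta_0(t-t_0)}dt\sim2\theta_0\ell_2$;

(c) each large ball contains at most $Cm_2^{-2}\log n$ survivors, and each small ball at most $n^{-c}m_1^{-2}$.

*Step 3: erased signs.* Condition on the covariates, and suppose that (a) holds. The censored data $T_i\wedge t_0$ do not depend on the signs $\zeta'_k$. Those in the $j$th small ball have a law $P_j^\pm$ that depends only on $\zeta_j$. By (a) and Lemma 3, the total mass $p_j$ of $P_j^+\wedge P_j^-$ satisfies
$$p_j\ge e^{-\vartheta^2\ell_1}n^{-o(1)}\ge e^{-\ell_1}.$$

We may generate these data as follows. With probability $p_j$, independently of the signs and of the other balls, declare ball $j$ *erased* and draw its data from $(P_j^+\wedge P_j^-)/p_j$. Otherwise draw them from the normalised remainder of $P_j^{\zeta_j}$.

In each large ball that contains an erased small ball, mark the first such ball $j(k)$. These events are independent over $k$. With probability tending to 1, the number of marks is therefore at least
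$$e^{H_2}\min\{1,e^{H_1-H_2-\ell_1}\}\,n^{-o(1)}=e^{\ell_2}n^{-o(1)}. \tag{18}$$

*Step 4: the survivors.* Let $\mathcal F$ be generated by the covariates, the erasures, the censored data, and all the signs except the marked pairs $(\zeta_{j(k)},\zeta'_k)$. Given $\mathcal F$, these pairs are independent and uniform. The data still to be seen are the values $T_i$ of the survivors. They are independent across large balls, and their law in ball $k$ depends only on the $k$th pair.

Let $p'_k$ be the affinity between these laws under $(+,+)$ and $(-,-)$. The two hazards are $\theta_0+o(1)$ and differ by $2\{\vartheta\varphi(X_i-x_{j(k)})+(1-\varepsilon)w(X_i-z_k,t)\}$. By (c) and the Cauchy–Schwarz inequality, the terms involving $\varphi$ contribute $o(1)$ to the sum in Lemma 3. By (b) and (c), that sum is $(1-\varepsilon)^2\ell_2+o(\log n)$. Hence
$$p_k'\ge e^{-(1-\varepsilon)^2\ell_2}n^{-o(1)}. \tag{19}$$

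Say that an estimator succeeds if its error at every marked centre is less than half of (17). For each mark, success excludes at least one of the pairs $(+,+)$ and $(-,-)$. Given $\mathcal F$ and all the data, the posterior law of the marked pairs is a product of laws $\Pi_k$. The posterior probability of success is thus at most
$$\prod_k\big(1-\Pi_k(+,+)\wedge\Pi_k(-,-)\big).$$
Given $\mathcal F$, the factors are independent, with means $1-p'_k/4$. By (18), (19) and $\ell_2\ge\varepsilon H_2$, we have $\sum_kp'_k\to\infty$ in probability. So the probability of success tends to $0$ uniformly over all estimators. As $\varepsilon$ is arbitrary, the first assertion follows.

For the second assertion, note that $\psi_n\sim e_1(H_1)$. Take $\ell_1=H_1$, drop the sums over $k$, and spread $e^{H_1}n^{o(1)}$ small balls over $\Omega$. Then $\alpha=\alpha_0$. Since $p_j\ge e^{-(1-\varepsilon)^2H_1}n^{-o(1)}$, the number of erased balls tends to infinity in probability. Their signs are independent of the data. With probability tending to 1, the error at one of their centres is therefore at least $(1-\varepsilon-o(1))m_1/\theta_0^2$. ■

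We prove Theorem 4 next, because it supplies part of Theorem 3. We use Fano's inequality [8] in the following form. If $N$ laws have Kullback–Leibler divergence at most $\frac14\log N$ from a common law, then any rule identifies the true one with average probability at most $\frac14+\log2/\log N$.

**Proof of Theorem 4.** Let $\chi_0$ be a smooth function supported in the unit ball, with $0\le\chi_0\le1=\chi_0(0)$. Put $h=(\log k_n/k_n)^{1/(2\eta_\gamma+d)}$ and $m=c_1h^{\eta_\gamma}$. Choose $N\asymp h^{-d}$ disjoint balls $B(x_j,h)\subset\Omega$. Take $f=1$, $L\equiv1$ and
$$\theta_j=\theta_0+m\chi_0((\cdot-x_j)/h).$$
These laws belong to the class if $c_1$ is small.

Put $t=\log u_n$, and compare the laws of $Y\vee u_n$ for the parameters $\theta_0+s$ and $\theta_0$, where $0\le s\le m$. The exceedance indicator contributes nothing to the divergence if $t=0$, and at most $e^{-\theta_0t}s^2t^2/(1-e^{-\theta_0t})$ otherwise. The excess contributes at most $Ce^{-\theta_0t}s^2$. For the whole sample, the divergence is thus at most
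$$Ck_nh^dm^2=Cc_1^2\log k_n,$$
which is below $\frac14\log N$ for small $c_1$. The functions $1/\theta_j$ are at mutual distance at least $cm$, so Fano's inequality gives the result. ■

**Proof of Theorem 3.** *Lower bound.* The alternatives of Theorem 4 with $u_n=1$ give the term $d/\eta_\gamma$. For the other term, let $b=\theta_0/\beta$ and
$$h=(\log n/n)^{1/(d+\eta_\alpha(2+b))},\qquad m=c_1h^{\eta_\alpha},\qquad t_0=\beta^{-1}\log(A/m).$$
With $\chi_0$ and $x_j$ as above, take $f=c_L=1$ and
$$\lambda_j(t|x)=\theta_0+m\chi_0((x-x_j)/h)\mathbb 1_{\{t>t_0\}}.$$
Then $\alpha_j(e^t|x)=m\chi_0((x-x_j)/h)\mathbb 1_{\{t\le t_0\}}$, and these laws belong to $\mathcal Q$ for small $c_1$. The divergence from the constant hazard $\theta_0$ is at most
$$Cnh^dm^2e^{-\theta_0t_0}\le Cc_1^{2+b}\log n,$$
and Fano's inequality applies again.

*A selection rule.* Let $\mathcal C$ be the family of dyadic cubes of $S$ with side between $n^{-1/d}$ and $e^{-\sqrt{\log n}}$. Fix one half of the sample, a bounded function $\nu$, and a set $\mathcal J$ of integer levels in $[0,\log^2n]$. Put
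$$\mu_j=\int_j^{j+1}\lambda(t|\cdot)\,dt,\qquad R_j=e^{\nu-\mu_j}.$$

For $j\in\mathcal J$ and $B\in\mathcal C$, consider the $N_j(B)$ observations with $X_i\in B$ and $T_i>j$. Among them, the responses $e^{\nu(X_i)}\mathbb 1_{\{T_i>j+1\}}$ have regression function $R_j$. Let $\hat R_{j,B}$ be their least squares fit by a polynomial of degree at most $p$. Set
$$\sigma_j(B)=e^{\sup\nu}\sqrt{\log n/N_j(B)}$$
if $N_j(B)\ge\log^2n$, and $\sigma_j(B)=\infty$ otherwise. Let $E_B$ denote the uniform distance on $B$ to the polynomials of degree at most $p$. By Lemma 4, with probability $1-O(n^{-2})$,
$$\sup_B|\hat R_{j,B}-R_j|\le c_*\{E_B(R_j)+\sigma_j(B)\}\quad\text{for all }j,B, \tag{20}$$
where $c_*\ge1$ depends only on $p$ and $d$.

For $\tau\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$, call $B$ *$\tau$-regular* if
$$\sup_{B'}|\hat R_{j,B}-\hat R_{j,B'}|\le2c_*\{\tau+\sigma_j(B')\}\quad\text{for all }j\in\mathcal J\text{ and all }B'\in\mathcal C\text{ with }B'\subset B.$$
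Given $x$, let $B_\tau$ be the largest $\tau$-regular cube containing $x$, and let $j_\tau$ be the largest level with $\sigma_{j_\tau}(B_\tau)\le\tau$. Form the closed interval with centre $\hat R_{j_\tau,B_\tau}(x)$ and radius $10c_*^2\tau$, taken to be empty if $j_\tau$ does not exist. Intersect these intervals successively for $\tau=1,\frac12,\dots$. Let $V(x)$ be the midpoint of the last nonempty intersection, or $1$ if there is none.

Let $R$ be a function, and let $B^0$ be the largest cube of $\mathcal C$ containing $x$. Suppose that a level $j^*$, a side $h^*$ and a number $\tau^*\in[1/n,1]$ satisfy, for all cubes $B\subset B^0$ of $\mathcal C$ with side $h^*$,
$$\max_{j\in\mathcal J}E_B(R_j)\le\tau^*,\qquad\sigma_{j^*}(B)\le\tau^*,\qquad\max_{j\in\mathcal J,\,j\ge j^*}\ \sup_B|R_j-R|\le\tau^*. \tag{21}$$
We claim that (20) then implies
$$|V(x)-R(x)|\le40c_*^2\tau^*. \tag{22}$$

Let $\tau\ge\tau^*$. By (20), the cube of side $h^*$ containing $x$ is $\tau$-regular. It is therefore contained in $B_\tau$, and so $j_\tau\ge j^*$. Now use the regularity of $B_\tau$ at level $j^*$ on each of its subcubes of side $h^*$, together with (20). This gives
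$$\sup_{B_\tau}|\hat R_{j^*,B_\tau}-R_{j^*}|\le6c_*\tau.$$
By (21), $E_{B_\tau}(R_{j_\tau})\le(6c_*+2)\tau$. A further use of (20) and (21) gives $|\hat R_{j_\tau,B_\tau}(x)-R(x)|\le10c_*^2\tau$. Thus all the intervals with $\tau\ge\tau^*$ contain $R(x)$. One of them has $\tau\le2\tau^*$, which proves (22).

*First use of the rule.* Use the first half of the sample, with $\nu=0$ and $\mathcal J=\{0\}$. The function $R=R_0=e^{-\mu_0}$ has bounded Hölder norm of order $\eta_\gamma$ and is bounded away from $0$. Put $\tau_1=(\log n/n)^{1/(2+d/\eta_\gamma)}$. By the count bound in Lemma 4, (21) holds with $h^*\asymp\tau_1^{1/\eta_\gamma}$ and $\tau^*=C\tau_1$. Hence $\hat\nu=-\log\big((V\vee n^{-1})\wedge1\big)$ satisfies $\sup_S|\hat\nu-\mu_0|\le C\tau_1$.

*Second use of the rule.* Condition on the first half. Use the second half with $\nu=\hat\nu$, all integer levels up to $\log^2n$, and $R=e^{\hat\nu-\theta}$. We have
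$$R_j=e^{\mu_0-\mu_j}+O(\tau_1).$$
The function $\theta$ cancels in $\mu_0-\mu_j$, so this difference has bounded Hölder norm of order $\eta_\alpha$. On cubes of side $h$ we therefore have
$$E_B(R_j)\le C(h^{\eta_\alpha}+\tau_1),\qquad |R_j-R|\le Ce^{-\beta j}.$$

Write $\bar r=\bar r_n(x)$, so that $\bar r\ge\tau_1$. Take $h^*\asymp\bar r^{1/\eta_\alpha}$ and $j^*=\lceil\beta^{-1}\log(1/\bar r)\rceil$. Since $\theta$ oscillates by $o(1/\log n)$ on $B^0$,
$$\mathbb EN_{j^*}(B)\asymp n\bar r^{\,d/\eta_\alpha+b(x)}\ge\bar r^{-2}\log n.$$
So (21) holds with $\tau^*=C\bar r$. By (22), the estimator $\bar\gamma_n=1/(\hat\nu-\log V)$, set equal to $1$ where it is undefined, has error at most $C\bar r_n(x)$ at every $x\in S$, with probability $1-O(n^{-2})$. The almost sure statement follows from the Borel–Cantelli lemma. ■

## Appendix: Auxiliary results and proofs

The first lemma explains the constants in $e_1$ and $e_2$.

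**Lemma 1.** *Let $\varphi$ and $w$ be given by (4), with $m_i=e_i(\ell_i)$ and $m_2\le A$. Then*
$$nI\int\varphi^2=2\ell_1,\qquad \frac{\int\varphi^2}{\int\varphi}=\frac{2m_1}{q_1},\qquad\frac{ng}\theta\iint w^2e^{-\theta t}=2\ell_2,\qquad\frac{\iint w^2e^{-\theta t}}{\iint we^{-\theta t}}=\frac{2m_2}{q_2}.$$

**Proof of Lemma 1.** The set $\{M_i\|z\|^{\eta_i}\le y\}$ has volume $\mathcal V(y/M_i)^{a_i}$. For $y\le A$, the set $\{Ae^{-\beta t}\le y\}$ has mass $\theta^{-1}(y/A)^b$ under $e^{-\theta t}dt$. The beta and Dirichlet integrals give
$$\int\varphi^k=\frac{\mathcal V\,k!\,\Gamma(a_1+1)\,m_1^{k+a_1}}{M_1^{a_1}\Gamma(k+a_1+1)},\qquad\iint w^ke^{-\theta t}=\frac{\mathcal V\,k!\,\Gamma(a_2+1)\Gamma(b+1)\,m_2^{k+a_2+b}}{\theta M_2^{a_2}A^b\,\Gamma(k+a_2+b+1)}.$$
It remains to take $k=1,2$. ■

The second lemma is a deviation bound with the Gaussian constant.

**Lemma 2.** *Let $Z_1,\dots,Z_k$, $k\le n$, be independent copies of $Z$, with $k\,\mathbb EZ^2\le1$. Assume that $|Z|$ is bounded by a sum of at most two variables of the form $\mathfrak LN^{-1/2}(1+E)\mathbb 1_{\mathcal A}$, where $N\ge n^c$, $n\mathbb P(\mathcal A)\le\mathfrak LN$, $E\ge0$ and $\mathbb P(E>t\,|\,\mathcal A)\le e^{-t/\kappa}$. Then, for $n$ large enough and $0<u\le\log^2n$,*
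$$\mathbb P\Big(\Big|\sum_i(Z_i-\mathbb EZ)\Big|>\sqrt{2u}\Big)\le3e^{-u}.$$

In Section 3 the lemma is applied to normalised sums. For bulk statistics, $\mathcal A$ is the event that $X$ falls in the window and $E=0$. For tail statistics, $\mathcal A$ also requires $T>t_0$, and $E=(T-t_0)_+$. In Steps 2–4 of the proof of Proposition 1, the condition $N\ge n^c$ follows from (9).

**Proof of Lemma 2.** For $|s|\le2\log n$, the assumptions give $k|s|^3\mathbb E(|Z|^3e^{|sZ|})\le\mathfrak Ln^{-c/2}$. The inequality $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ then yields
$$\mathbb E\exp\Big(s\sum_i(Z_i-\mathbb EZ)\Big)\le\exp(s^2/2+o(1)).$$
Apply Markov's inequality with $s=\pm\sqrt{2u}$. ■

The third lemma bounds from below the affinity of two laws $P^+$ and $P^-$, that is, the total mass of $P^+\wedge P^-$.

**Lemma 3.** *Under $P^\pm$, let independent lifetimes start at time $t_1$, have hazard rates $\lambda_i^\pm$, and be censored at $t_2\le\infty$. Assume that the hazards lie between two positive constants and that $\sup_{i,t}|\lambda_i^+-\lambda_i^-|\to0$. Put $\lambda_{i,s}=s\lambda_i^++(1-s)\lambda_i^-$. If $\ell=O(\log n)$ and, for each $s\in(0,1)$,*
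$$\sum_i\int_{t_1}^{t_2}\frac{(\lambda_i^+-\lambda_i^-)^2}{8\lambda_i^+}\exp\Big(-\int_{t_1}^t\lambda_{i,s}\Big)dt=\ell+o(\log n),$$
*then the affinity of $P^+$ and $P^-$ is at least $e^{-\ell}n^{-o(1)}$.*

**Proof of Lemma 3.** Let $Z=\log(dP^+/dP^-)$ and $\mathcal H(s)=\mathbb E^-e^{sZ}$. The factor of $\mathcal H(s)$ due to the $i$th lifetime is
$$1-\int_{t_1}^{t_2}\big\{\lambda_{i,s}-(\lambda_i^+)^s(\lambda_i^-)^{1-s}\big\}\exp\Big(-\int_{t_1}^t\lambda_{i,s}\Big)dt.$$
The expression in braces is $(1+o(1))s(1-s)(\lambda_i^+-\lambda_i^-)^2/(2\lambda_i^+)$. Hence
$$\log\mathcal H(s)=-4s(1-s)\ell+o(\log n).$$
Define $dP^*=e^{Z/2}dP^-/\mathcal H(1/2)$. For $0<u<1/2$,
$$\mathbb E^*e^{\pm uZ}=\exp(4u^2\ell+o(\log n)).$$
Taking $u$ small shows that $P^*(|Z|>\varepsilon\log n)\to0$ for each $\varepsilon>0$. The affinity equals $\mathcal H(1/2)\,\mathbb E^*e^{-|Z|/2}$, and the result follows. ■

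The last lemma controls the polynomial fits used in the proof of Theorem 3.

**Lemma 4.** *Let $\nu$ be a fixed bounded measurable function. Uniformly in $\nu$ and $P\in\mathcal Q$, with probability $1-O(n^{-2})$, inequality (20) holds, and $N_j(B)\ge\mathbb EN_j(B)/2$ whenever $\mathbb EN_j(B)\ge\log^3n$.*

**Proof of Lemma 4.** There are $O(n\log^2n)$ pairs $(j,B)$, so the statement on counts follows from Chernoff's bound.

Fix a pair and condition on the indices of its $N=N_j(B)$ observations. We may assume that $N\ge\log^2n$. Their covariates are independent, with density proportional to $G(j,\cdot)$ on $B$. This density is uniform up to a factor $1+o(1)$, because $\log G(j,\cdot)$ oscillates by at most $Ce^{-c\sqrt{\log n}}\log^2n$ on $B$.

Let $\mathbf e$ be the vector formed by an orthonormal basis of the polynomials of degree at most $p$, for the uniform law on $B$. Its Euclidean norm is at most $c_0=c_0(p,d)$ on $B$. By Hoeffding's inequality, $N^{-1}\sum_i\mathbf e(X_i)\mathbf e(X_i)^\top$ has smallest eigenvalue at least $1/2$, except with probability $Ce^{-c\log^2n}$.

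Given the covariates, the responses $Z_i$ are independent, lie in $[0,e^{\sup\nu}]$ and have means $R_j(X_i)$. By Hoeffding's inequality again, there is $c_0'=c_0'(p,d)$ such that, except with probability $O(n^{-4})$,
$$\Big|N^{-1}\sum_i\mathbf e(X_i)\{Z_i-R_j(X_i)\}\Big|\le c_0'\sigma_j(B).$$
On these events, the normal equations give, for every polynomial $\Pi$ of degree at most $p$,
$$\sup_B|\hat R_{j,B}-\Pi|\le2c_0\Big\{c_0\sup_B|R_j-\Pi|+c_0'\sigma_j(B)\Big\}.$$
This proves (20) with $c_*=1+2c_0^2+2c_0c_0'$. A union bound over the pairs completes the proof. ■

## References

[1] Bertin, K. (2004) Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10**, 873–888.

[2] Csörgő, S., Deheuvels, P., Mason, D. (1985) Kernel estimates of the tail index of a distribution. *Ann. Statist.* **13**, 1050–1077.

[3] Daouia, A., Gardes, L., Girard, S., Lekina, A. (2011) Kernel estimators of extreme level curves. *Test* **20**, 311–333.

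[4] Derrida, B. (1985) A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46**, L401–L407.

[5] Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

[6] Drees, H. (2001) Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266–294.

[7] Du, S.S., Koushik, J., Singh, A., Póczos, B. (2017) Hypothesis transfer learning via transformation functions. *Advances in Neural Information Processing Systems* **30**.

[8] Fano, R.M. (1961) *Transmission of Information*, MIT Press.

[9] Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77**, 782–794.

[10] Gardes, L., Stupfler, G. (2014) Estimation of the conditional tail index using a smoothed local Hill estimator. *Extremes* **17**, 45–75.

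[11] Goegebeur, Y., Guillou, A., Schorgen, A. (2014) Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics* **48**, 732–755.

[12] Goegebeur, Y., Guillou, A., Stupfler, G. (2013) Uniform asymptotic properties of a nonparametric regression estimator of conditional tails. Preprint hal-00794724v1.

[13] de Haan, L., Zhou, C. (2021) Trends in extreme value indices. *J. Amer. Statist. Assoc.* **116**, 1265–1279.

[14] Hall, P. (1982) On some simple estimates of an exponent of regular variation. *J. R. Stat. Soc. Ser. B* **44**, 37–42.

[15] Hall, P., Welsh, A.H. (1984) Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

[16] Hill, B.M. (1975) A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3**, 1163–1174.

[17] Kennedy, M.C., O'Hagan, A. (2000) Predicting the output from a complex computer code when fast approximations are available. *Biometrika* **87**, 1–13.

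[18] Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.

[19] Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

[20] Li, S., Peng, L. (2026) Time-varying tails: estimation, inference, and risk measurement. Preprint arXiv:2611.06005.
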